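# The Minimum Number of Monomials Shared by a Layer of Higher-Order Neurons on $\{-1,1\}^n$

Claude

*Autonomous unpublished manuscript*

**A higher-order neuron can separate any dichotomy of $\{-1,1\}^n$ with three-quarters of the $2^n$ monomials, but the monomials it omits depend on the dichotomy. This article asks whether any saving remains when $k$ neurons, each with its own dichotomy, must draw on one common set of monomials. Let $\Pi(n,k)$ be the size of the common set required in the worst case. The main theorem states that $\Pi(n,k)\le(\frac12+\varepsilon)2^n+C_\varepsilon k$ for every $\varepsilon>0$. Together with two lower bounds, this shows that for $k\to\infty$ the ratio $\Pi(n,k)/2^n$ tends to $1/2$ if and only if $k=o(2^n)$. The proof shows that for every dichotomy, a random $(\frac12+\varepsilon)$ fraction of the monomials, drawn without looking at the dichotomy, separates it with probability bounded away from zero.**

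## 1 Introduction

A higher-order neuron outputs the sign of a weighted sum of monomials of its inputs. Its cost is commonly measured by the number of monomials, and the worst-case cost over the dichotomies of $\{-1,1\}^n$ is the maximum density $\Pi(n)$. Counting gives $\Pi(n)\ge0.11\times2^n$ (see Saks, 1993). O'Donnell and Servedio (2003) showed that a fraction of order $1/n$ of the monomials can always be omitted. Oztop (2006) proved $\Pi(n)\le0.75\times2^n$ and speculated that $\Pi(n)$ is $2^{n-1}$ or $2^{n-1}+1$. The ratio $0.75$ is still reported as the best universal bound (Oztop, 2026). For almost all dichotomies, Amano (2010) obtained $0.617$.

These results concern one neuron. In a layer, a monomial is computed once and can be sent to every neuron, so the relevant cost is the number of monomials used by at least one of them. The $0.75$ bound says nothing about this cost even for two neurons, because their omitted quarters may be disjoint. We therefore ask: how many arbitrary dichotomies can be separated with a common set that omits a constant fraction of the monomials, and how large can that fraction be?

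We show that any $o(2^n)$ dichotomies can share $(\frac12+o(1))2^n$ monomials. When the number of dichotomies tends to infinity, neither the constant $1/2$ nor the range $o(2^n)$ can be improved. The case of one neuron gives $\Pi(n)\le(\frac12+o(1))2^n$, although we do not claim that $1/2$ is optimal there.

The constant $1/2$ is familiar from Cover's (1965) theorem on random labels. Related phase transitions have been observed for subsampled Hadamard matrices (Donoho & Tanner, 2009), and Dudeja, Sen, and Lu (2022) proved universality results for such matrices under random sign changes. In our setting, random sign changes would make the dichotomy random. The difficulty here is that every dichotomy must be handled, with every label correct.

**1.1 A Motivating Example.** Let $n=2$. Each of the eight dichotomies with an odd number of positive labels has the form
$$\tfrac12(\pm1\pm x_0\pm x_1\pm x_0x_1).$$
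Deleting the last term changes each value by $1/2$ and preserves its sign. Thus $1,x_0,x_1$ serve eight neurons at once. In contrast, the four dichotomies $1,x_0,x_1,x_0x_1$ need only one monomial each, but together they need all four. The cost of a layer therefore cannot be read off from the costs of its neurons.

## 2 Definitions

**Definition 1.** *Let $Q_n=\{-1,1\}^n$ and $N=2^n$. A dichotomy is a function $f:Q_n\to\{-1,1\}$. The set of the $N$ multilinear monomials is denoted by $\mathrm M_n$. Both $Q_n$ and $\mathrm M_n$ are groups under multiplication.*

**Definition 2.** *A polynomial $p$ solves $f$ if $f(x)p(x)>0$ for all $x$. A set $S\subset\mathrm M_n$ solves $f$ if some $p\in\operatorname{span}S$ does. The deficiency $d_f(S)$ is the least number of monomials that must be added to $S$ for it to solve $f$.*

**Definition 3.** *The maximum shared density is*
$$\Pi(n,k)=\max_{f_1,\dots,f_k}\ \min\{|S|:S\text{ solves each of }f_1,\dots,f_k\}.$$
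*It is nondecreasing in $k$, and $\Pi(n,1)=\Pi(n)$.*

**Definition 4.** *A $\sigma$-random set contains each monomial independently with probability $\sigma$.*

The probability that a $\sigma$-random set solves $f$ is nondecreasing in $\sigma$.

## 3 Spectral Notation and Standard Results

We write $\mathbb E_x$ for the average over $Q_n$, $\langle g,h\rangle=\mathbb E_x\,gh$, $\|g\|^2=\langle g,g\rangle$, and $t_\pm=\max(\pm t,0)$. The monomials form an orthonormal basis, and $\hat g(\chi)=\langle g,\chi\rangle$.

For a probability measure $\nu$ on $Q_n$, put $(\nu*g)(x)=\sum_s\nu(s)g(xs)$. Convolution with the point mass $\delta_s$ multiplies $\hat g(\chi)$ by $\chi(s)$. If $B$ is a subgroup of $\mathrm M_n$, the orthogonal projection $P_B$ onto $\operatorname{span}B$ is convolution with the uniform measure on $\{s:\chi(s)=1\text{ for all }\chi\in B\}$.

We use three known results.

**Lemma 1** (Cover, 1965). *A set of $s$ monomials solves at most $2\sum_{i<s}\binom{N-1}{i}$ dichotomies. For $s\le N/2$, by Hoeffding's inequality, this is at most a fraction $\exp(-2(N/2-s)^2/N)$ of all dichotomies.*

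Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Throughout, $\theta=(\theta_\chi)_{\chi\in\mathrm M_n}$ has independent uniform coordinates in $\mathbb T$, and $\partial_\chi=\partial/\partial\theta_\chi$.

**Lemma 2** (Poincaré and logarithmic Sobolev inequalities; L. Gross, 1975; Weissler, 1980). *For smooth $Y(\theta)$,*
$$\mathbb E_\theta\operatorname{Var}_{\theta_\chi}Y\le\mathbb E_\theta(\partial_\chi Y)^2,\qquad \mathbb E_\theta\Big[Y^2\ln\frac{Y^2}{\mathbb E_\theta Y^2}\Big]\le2\,\mathbb E_\theta|\nabla Y|^2 .$$

If an event $\mathcal E$ has probability at most $\beta<1$, then $g=\ln(1/\beta)1_{\mathcal E}$ satisfies $\mathbb E e^g\le2$. The variational formula for entropy and lemma 2 then give
$$\mathbb E_\theta\,Y^21_{\mathcal E}\le\frac{\mathbb E_\theta Y^2+2\,\mathbb E_\theta|\nabla Y|^2}{\ln(1/\beta)}.\tag{3.1}$$

The influence of $\chi$ on a function $g(T)$ of a random set $T$ is the expected conditional variance of $g(T)$ given the membership of all other monomials.

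**Lemma 3** (Mossel, 2010, theorem 1.14). *Let $0<\tau<1/2$ and $0<\mu<1$. Place each monomial independently in $T$, in $T'$, or in neither, with probabilities $\tau,\tau,1-2\tau$. There are $\Gamma,\iota>0$, depending only on $\tau$ and $\mu$, with the following property. If $g$ takes values in $[0,1]$, $\mathbb Eg(T)\ge\mu$, and all influences on $g(T)$ are at most $\iota$, then $\mathbb E\,g(T)g(T')\ge\Gamma$.*

The cited theorem applies because the two membership indicators have maximal correlation $\tau/(1-\tau)<1$.

## 4 Lower Bounds on the Shared Density

**Theorem 1.** *For $k,l\ge1$ and $1\le r<n$,*
$$\Pi(n,k)\ge\big(\tfrac12-k^{-1/2}\big)2^n,\tag{4.1}$$
$$\Pi(n,\,2^{n-r}+l2^r)\ge2^{n-r}+(2^r-1)\,\Pi(n-r,l).\tag{4.2}$$

**Proof.** Draw $k$ dichotomies uniformly and independently. By lemma 1, a fixed set of fewer than $(\frac12-k^{-1/2})N$ monomials solves all of them with probability at most $e^{-2N}$. There are at most $2^N$ such sets, and $2^Ne^{-2N}<1$. This proves equation 4.1.

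For equation 4.2, write $x=(x',x'')\in Q_r\times Q_{n-r}$, and split $\mathrm M_n$ into the $2^r$ blocks $\chi(x')\mathrm M_{n-r}$. If $p$ solves $\chi(x')g(x'')$, then $\mathbb E_{x'}[\chi(x')p(x',x'')]$ solves $g$, and its coefficients are those of $p$ in the block of $\chi$. Hence $l$ suitable dichotomies force $\Pi(n-r,l)$ monomials in any chosen block. Choose such dichotomies for all blocks but one.

In the last block, take each of the $2^{n-r}$ monomials as a dichotomy. A polynomial that solves a monomial has positive inner product with it and therefore contains it. So the whole block is forced. ∎

## 5 Main Theorem: An Upper Bound on the Shared Density

**Theorem 2 (main theorem).** *For every $0<\varepsilon<1/2$ there is $C_\varepsilon$ such that for all $n$ and $k$,*
$$\Pi(n,k)\le(\tfrac12+\varepsilon)2^n+C_\varepsilon k.\tag{5.1}$$

We derive it from the next statement, whose proof occupies sections 6 and 7.

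**Theorem 3.** *For every $0<\varepsilon<1/2$ there is $c(\varepsilon)>0$ such that, for every $n$ and every dichotomy $f$ of $Q_n$, a $(\frac12+\varepsilon)$-random set solves $f$ with probability at least $c(\varepsilon)$.*

**Remark.** By lemma 1, the constant $1/2$ cannot be lowered. The probability need not tend to 1, since $f$ may be a monomial.

One more lemma is needed. It is a two-measure concentration inequality in the spirit of Talagrand (1995), and we prove it by the coupling method of Marton (1996).

**Lemma 4.** *Let $0<\sigma<\sigma'<1$, and suppose that a $\sigma$-random set solves $f$ with probability $c>0$. Then a $\sigma'$-random set $S$ satisfies $\Pr(d_f(S)\ge t)\le c^{-1}e^{-4(\sigma'-\sigma)t}$.*

**Proof.** Put $\lambda=\sigma'-\sigma$ and $b=\Pr(d_f(S)\ge t)$, and assume $b>0$. Let $U$ be $\sigma$-random conditioned on solving $f$. Let $U'$ be $\sigma'$-random conditioned on $d_f(U')\ge t$. Under any coupling, $|U\setminus U'|\ge t$.

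Generate the sets one monomial at a time. Let $a_i$ and $a_i'$ be the probabilities of including the $i$th monomial, each conditioned on the earlier decisions for its own set. Make both decisions with one fresh uniform variable. The monomial then falls in $U\setminus U'$ with conditional probability
$$(a_i-a_i')_+\le\frac{(a_i-a_i'+\lambda)^2}{4\lambda}\le\frac{2(a_i-\sigma)^2+2(a_i'-\sigma')^2}{4\lambda}\le\frac{D(a_i\|\sigma)+D(a_i'\|\sigma')}{4\lambda}.$$
Here $D$ is binary relative entropy, and the last step is Pinsker's inequality. Summing, taking expectations, and using the chain rule for relative entropy gives $4\lambda t\le\ln(1/c)+\ln(1/b)$. ∎

**Proof of Theorem 2.** Let $S$ be $(\frac12+\varepsilon)$-random. By theorem 3 and lemma 4, every $f$ satisfies
$$\Pr(d_f(S)\ge t)\le c(\varepsilon/2)^{-1}e^{-2\varepsilon t}.\tag{5.2}$$
Hence $\mathbb E\,d_f(S)\le C_\varepsilon$. Given $f_1,\dots,f_k$, add to $S$ a smallest completing set for each $f_i$. The resulting set solves all of them, and its expected size is at most $(\frac12+\varepsilon)N+C_\varepsilon k$. ∎

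**Corollary 1.** *Let $k=k(n)\to\infty$. Then $\Pi(n,k)/2^n\to1/2$ if and only if $k/2^n\to0$.*

**Proof.** Sufficiency follows from equations 4.1 and 5.1. If $k/2^n\not\to0$, there is a fixed $r$ such that $k\ge2^{n-r}+n2^r$ for infinitely many $n$. For these $n$, equation 4.2 with $l=n$ and equation 4.1 give $\Pi(n,k)/2^n\ge\frac12+2^{-r-1}-o(1)$. ∎

The plan for theorem 3 is as follows. If a set is far from solving $f$, duality gives a nonzero polynomial on the omitted monomials whose sign never opposes $f$. Two such polynomials on disjoint sets of monomials are orthogonal, so they cannot be nonzero at the same point. When fewer than half of the monomials are omitted, lemma 3 contradicts this, provided that the value at a typical point does not depend strongly on any one monomial.

This use of disjoint random sets comes from work on intersecting families (Dinur, Friedgut, & Regev, 2008; Dinur & Friedgut, 2009). The main task here is to verify the condition on influences.

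## 6 Random Spectral Multipliers Do Not Create Peaks

A *field* is a real function $y(\theta,x)$. The norm $\|y\|$ and the coefficients $\hat y(\chi)$ refer to the variable $x$ and depend on $\theta$. We write $\mathbb E=\mathbb E_\theta\mathbb E_x$ and measure the distance between fields by $(\mathbb E(y-y')^2)^{1/2}$. A family of fields may involve many values of $n$.

**Definition 5.** *A family is flat if $\mathbb E\,y^21_{|y|>K}\to0$ as $K\to\infty$, uniformly over its members.*

Equivalently, for each $\eta>0$ there is $K$ such that every member is within $\eta$ of a field bounded by $K$. Flatness is therefore preserved by uniform approximation, by a fixed Lipschitz function, and by averaging translates of members.

**Definition 6.** *A formula is a finite tree built from input symbols by three operations:*

- *(a) $y_1,\dots,y_r\mapsto\Phi(y_1,\dots,y_r)$, where $\Phi$ is smooth and each of its derivatives of positive order is bounded;*
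- *(b) $y\mapsto\nu*y$;*
- *(c) $y\mapsto L_\psi y=\sum_\chi\psi(\theta_\chi)\hat y(\chi)\chi$, where $\psi:\mathbb T\to\mathbb R$ is smooth.*

*The formula fixes the functions $\Phi$ and $\psi$. An instance is the field obtained by choosing $n$, a function $Q_n\to[-1,1]$ for each input, and a probability measure for each operation (b), none depending on $\theta$. The depth is the largest number of operations (c) on a path from the root to an input.*

**Definition 7.** *For $j\in\{0,1,\dots,\infty\}$, a family is $j$-tame if, for each $\eta>0$, there is a single formula of depth at most $j$ such that every member is within $\eta$ of one of its instances. Tame means $\infty$-tame.*

The three operations are Lipschitz for our distance. Thus (a) and (b) preserve $j$-tameness, and (c) takes $j$-tame families to $(j+1)$-tame families. Uniform approximation also preserves $j$-tameness.

**Proposition 1.** *Every tame family is flat.*

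We first record two elementary properties.

**Lemma 5.** *(i) For each formula there is $C$ such that $\|y\|^2+\sum_\chi\|\partial_\chi y\|^2\le C$ for all instances $y$ and all $\theta$.*

*(ii) If $\{b\}$ is a uniformly bounded $j$-tame family and $\{y\}$ is a flat $j$-tame family, then the products $by$ form a $j$-tame family.*

**Proof.** Part i follows by induction on the formula. Use the chain rule for (a), the contraction property of convolution for (b), and for (c) use Parseval's identity with
$$\partial_\chi L_\psi y=\psi'(\theta_\chi)\hat y(\chi)\chi+L_\psi\partial_\chi y.\tag{6.1}$$

For part ii, let $\Phi_K(b,y)$ be the product $by$ times a smooth, compactly supported, $[0,1]$-valued cutoff equal to 1 on $[-K,K]^2$. The fields $\Phi_K(b,y)$ are $j$-tame. By flatness, they approximate $by$ uniformly as $K\to\infty$. ∎

**Proof of Proposition 1.** It suffices to show that the instances of each formula form a flat family. We use induction on depth. At depth 0 the instances are uniformly bounded. Assume the claim up to depth $j$, so that all $j$-tame families are flat.

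Operations (a) and (b) preserve flatness. We therefore need only treat $h=L_\psi y$, where $y$ runs over the instances of a formula of depth at most $j$. After subtracting a constant multiple of $y$, we may assume that $\psi$ has mean zero. Then $\psi=\Psi'$ for a smooth function $\Psi$ on $\mathbb T$.

*Step 1: A derivative that does not increase depth.* For $s\in Q_n$ put
$$D_s=\sum_\chi\Psi(\theta_\chi)\chi(s)\partial_\chi .$$
We claim that for each formula of depth $i\le j$, the fields $D_sy$, over all its instances $y$ and all $s$, form an $i$-tame family. Inputs have derivative zero, and
$$\begin{aligned}
D_s\Phi(y_1,\dots,y_r)&=\sum_m(\partial_m\Phi)(y_1,\dots,y_r)\,D_sy_m,\\
D_s(\nu*y)&=\nu*D_sy,\\
D_sL_\varphi y&=L_{\Psi\varphi'}(\delta_s*y)+L_\varphi D_sy .
\end{aligned}$$
The last identity comes from equation 6.1. The claim follows by induction on the formula. In the first line we use lemma 5(ii), which applies because $i$-tame families are already known to be flat.

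*Step 2: A decomposition.* Put $u_\chi=\Psi(\theta_\chi)\hat y(\chi)$. The product rule gives $h=Z-W$, where
$$Z(x)=\sum_\chi\chi(x)\,\partial_\chi u_\chi,\qquad W(x)=\sum_\chi\chi(x)\Psi(\theta_\chi)\,\partial_\chi\hat y(\chi)=\frac1N\sum_{s}(D_sy)(xs).$$
This is the analogue on the torus of the splitting into a divergence and a trace in Malliavin calculus (Nualart, 2006).

By step 1, $W$ is an average of translates of members of a flat family, so the fields $W$ are flat. For $Z$, two integrations by parts give, at every point $x$,
$$\mathbb E_\theta Z(x)^2=\sum_{\chi,\chi'}\chi(x)\chi'(x)\,\mathbb E_\theta[\partial_{\chi'}u_\chi\,\partial_\chi u_{\chi'}]\le\sum_{\chi,\chi'}\mathbb E_\theta(\partial_{\chi'}u_\chi)^2.$$
By lemma 5(i), the right side is bounded by a constant depending only on the formula.

*Step 3: Flatness.* Fix $\eta>0$. By step 2 there is $K_0$, independent of the instance, such that $h=h_1+h_2$ with $\mathbb E_\theta h_1(x)^2\le K_0$ for every $x$ and $\mathbb Eh_2^2\le\eta^2$.

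At points where $\mathbb E_\theta h_2(x)^2>K_0$, we have $\mathbb E_\theta h(x)^2\le4\mathbb E_\theta h_2(x)^2$. These points contribute at most $4\eta^2$ to $\mathbb Eh^2$. At every other point, $\Pr_\theta(|h(x)|>K)\le4K_0/K^2$. Apply equation 3.1 at these points, average over $x$, and let $C$ be the constant of lemma 5(i) for $h$. For large $K$ we obtain
$$\mathbb E\,h^21_{|h|>K}\le4\eta^2+\frac{2C}{\ln(K^2/(4K_0))}.$$
Let $K\to\infty$ and then $\eta\to0$. ∎

By proposition 1 and lemma 5(ii), tame families are closed under multiplication by uniformly bounded tame families.

## 7 Solving a Dichotomy with a Random Set of Monomials

**Definition 8.** *A set $S$ $\delta$-solves $f$ if $\|(1-fp)_+\|\le\delta$ for some $p\in\operatorname{span}S$.*

### 7.1 Approximate Solutions

**Proposition 2.** *For $1/2<\sigma<1$ and $0<\delta<1$ there is $c>0$ such that, for every $n$ and $f$, a $\sigma$-random set $\delta$-solves $f$ with probability at least $c$.*

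We set up a smooth version of the dual problem. Fix $\tau$ with $1-\sigma<\tau<1/2$. Fix concentric arcs $J_0\subset J\subset\mathbb T$ of probabilities $1-\sigma$ and $\tau$, and a smooth $\psi:\mathbb T\to[0,1]$ that is 1 on $J_0$ and 0 outside $J$.

Let $\ell(t)=\int(t+r)_-^2\,\omega(r)\,dr$, where $\omega$ is a smooth probability density supported in $[0,1]$. Then $\ell$ vanishes for $t\ge0$, and $t_-\le1+\sqrt{\ell(t)}$. Also $0\le\ell''\le2$, and all higher derivatives are bounded. For a parameter $\kappa>0$, put
$$F(t)=t-\ell(t/\kappa),\qquad\Lambda=2/\kappa^2.$$

For a subgroup $B$ of $\mathrm M_n$, let $A=L_\psi(I-P_B)$. This symmetric operator has norm at most 1. It multiplies $\chi$ by $\psi(\theta_\chi)$ if $\chi\notin B$ and by 0 otherwise. Define
$$G_B(z)=\mathbb E_xF(f\cdot Az)-\tfrac12\|z\|^2,\qquad V_B(\theta)=\max_{z:Q_n\to\mathbb R}G_B(z).$$

By strong concavity, the maximizer $z$ is unique and satisfies
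$$V_B-G_B(z')\ge\tfrac12\|z-z'\|^2\quad\text{for all }z'.\tag{7.1}$$
It is smooth in $\theta$ by the implicit function theorem. Put $q=Az$ and $u=fq$. Then
$$0\le V_B\le\tfrac12,\qquad\|u\|\le\|z\|\le1,\qquad\mathbb E_xu\ge V_B,\qquad\|u_-\|\le2\kappa.\tag{7.2}$$
Indeed, $G_B(0)=0$ and $G_B(z)\le\|z\|-\frac12\|z\|^2$ give the first claim. Equation 7.1 with $z'=0$ gives the second. The third follows from $F(t)\le t$, and the fourth from $\mathbb E_x\ell(u/\kappa)\le\mathbb E_xu\le1$.

**Lemma 6.** *Fix $\psi$ and $\kappa$. For every $\zeta>0$ there is $b$ such that, for every $n$ and $f$, some subgroup $B$ with $|B|\le b$ satisfies*
$$\mathbb E_x\max_\chi\mathbb E_\theta(\partial_\chi u(x))^2\le\zeta.\tag{7.3}$$

**Proof.** Constants $C$ below depend only on $\psi$ and $\kappa$. Put $v=fF'(u)$ and $H=-F''(u)$. Then $\|v\|\le1+\Lambda$ and $0\le H\le\Lambda$. We also write $H$ for multiplication by $H$. The maximizer satisfies $z=Av$.

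*Step 1: The fields $z$, over all $n$, $f$, and $B$, are tame.* Start at $z_0=0$ and iterate
$$z_{t+1}=z_t+\frac{A\big(fF'(f\cdot Az_t)\big)-z_t}{1+\Lambda}.$$
The Jacobian of this map is symmetric with spectrum in $[0,\Lambda/(1+\Lambda)]$, and $z$ is its fixed point. Hence $\|z_t-z\|\le(\Lambda/(1+\Lambda))^t$.

For fixed $t$ the fields $z_t$ are tame, because $f$ is a bounded input, $F'$ is allowed in operation (a), and $P_B$ is an operation (b). It follows that the fields $z$ are tame, and so are the fields $H$. We take $B$ to be a subgroup so that this holds uniformly in its size.

*Step 2: The derivatives.* Differentiating $q=A^2v$ and using $\partial_\chi v=-H\partial_\chi q$ gives
$$\partial_\chi q=2\psi'(\theta_\chi)\,\hat z(\chi)\,y_\chi,\qquad y_\chi=(I+A^2H)^{-1}\chi=\chi-A(I+AHA)^{-1}AH\chi.\tag{7.4}$$
This includes the case $\chi\in B$, where $\hat z(\chi)=0$. We have $\|y_\chi\|\le1+\Lambda$.

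The symmetric operator $AHA$ has spectrum in $[0,\Lambda]$. Approximating $1/(1+t)$ uniformly by polynomials on this interval, and treating $\chi$ as an input, shows that the fields $y_\chi$, over all $n,f,B,\chi$, are tame. By proposition 1 they are flat.

Also $\partial_\chi z=1_{\chi\notin B}\,\psi'(\theta_\chi)\hat v(\chi)\chi-AH\partial_\chi q$, so Parseval's identity gives
$$\sum_\chi\|\partial_\chi z\|^2\le C.\tag{7.5}$$

*Step 3: The choice of $B$.* Given $\eta>0$, let $B$ minimize $\mathbb E_\theta V_B+\frac\eta2\log_2|B|$. Comparison with the trivial subgroup gives $|B|\le2^{1/\eta}$.

For $\chi\notin B$, let $z'$ be the maximizer for the subgroup $B'=B\cup\chi B$. Its coefficients vanish on $B'$, so $G_B(z')=V_{B'}$. Equation 7.1 now gives $V_B-V_{B'}\ge\frac12\hat z(\chi)^2$. By the minimality of $B$,
$$\mathbb E_\theta\hat z(\chi)^2\le\eta\quad\text{for every }\chi.\tag{7.6}$$

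*Step 4: The estimate.* Given $0<\beta<1$, use flatness to choose $K$, independent of $n,f,B,\chi$, such that
$$R_\chi(\theta)=\mathbb E_x\,y_\chi^21_{|y_\chi|>K}$$
has mean at most $\beta^2$. Then $\Pr(R_\chi>\beta)\le\beta$, and $R_\chi\le(1+\Lambda)^2$ always.

Apply equation 3.1 to $Y=\hat z(\chi)$ and the event $R_\chi>\beta$. Summing over $\chi$ and using equation 7.5 gives
$$\sum_\chi\mathbb E_\theta\,\hat z(\chi)^2R_\chi\le\beta+\frac C{\ln(1/\beta)}.$$
Now split $y_\chi$ in equation 7.4 at height $K$. Use equation 7.6 for the lower part, and bound the maximum over $\chi$ by the sum for the upper part. The left side of equation 7.3 is then at most
$$4\max|\psi'|^2\Big(K^2\eta+\beta+\frac C{\ln(1/\beta)}\Big).$$
Choose $\beta$ small, which fixes $K$, and then choose $\eta$ small. ∎

**Proof of Proposition 2.** Put $\gamma=\delta^2/4$ and $\mu=\gamma^2/4$. Take $\Gamma$ and $\iota$ from lemma 3, and set $\kappa=\mu\Gamma/10$. Take $b$ and $B$ from lemma 6 with $\zeta=\mu\iota/2$. We first show that
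$$\mathbb E_\theta V_B\le\gamma.\tag{7.7}$$

Suppose not, and let $\phi(t)=\min(\gamma t_+,1)$. Since $\phi(t)\ge\gamma t-\gamma^2t^2/4$, equation 7.2 gives $\mathbb E\phi(u)\ge\frac34\gamma^2\ge2\mu$. Thus $\mathbb E_\theta\phi(u(x))\ge\mu$ for at least a fraction $\mu$ of the points $x$.

Let $T=\{\chi:\theta_\chi\in J\}$ and $g_x(T)=\mathbb E_\theta[\phi(u(x))\mid T]$. Conditioning on $T$ does not increase influences, by Jensen's inequality, and $\phi$ is 1-Lipschitz. By lemma 2, the influence of $\chi$ on $g_x$ is therefore at most $\mathbb E_\theta(\partial_\chi u(x))^2$. By equation 7.3, at most a fraction $\mu/2$ of the points have an influence above $\iota$. So lemma 3 applies to $g_x$ for at least a fraction $\mu/2$ of the points.

Draw $(T,T')$ as in lemma 3. Given this pair, draw $\theta$ and $\theta'$ independently from their conditional distributions given $T$ and $T'$, respectively. Let $u,u'$ be the corresponding fields. Then
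$$\mathbb E\langle u_+,u'_+\rangle\ge\mathbb E_x\,\mathbb E[g_x(T)g_x(T')]\ge\mu\Gamma/2.$$
On the other hand, $fu\in\operatorname{span}T$ and $fu'\in\operatorname{span}T'$ are orthogonal, so $\langle u,u'\rangle=0$. By equation 7.2,
$$\langle u_+,u'_+\rangle\le\langle u_+,u'_-\rangle+\langle u_-,u'_+\rangle\le4\kappa<\mu\Gamma/2.$$
This contradiction proves equation 7.7.

The set $S=\{\chi:\theta_\chi\notin J_0\}$ is $\sigma$-random. Suppose that $S\cup B$ does not $\delta$-solve $f$. Let $p$ minimize $\|(1-fp)_+\|^2$ over $\operatorname{span}(S\cup B)$. The minimum is attained, being a squared distance to a polyhedral cone.

Put $w=(1-fp)_+$, so that $\|w\|>\delta$. The first-order condition says that $fw$ is orthogonal to $S\cup B$. It follows that $A(fw)=fw$ and $\mathbb E_xw=\langle w,1-fp\rangle=\|w\|^2$. Since $w\ge0$,
$$V_B\ge G_B(fw)=\tfrac12\|w\|^2>2\gamma.$$
By equation 7.7, this happens with probability at most $1/2$.

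Thus $S\cup B$ $\delta$-solves $f$ with probability at least $1/2$. This event depends only on $S\setminus B$. It is independent of the event $B\subset S$, which has probability at least $2^{-b}$. The proposition follows with $c=2^{-b-1}$. ∎

### 7.2 Exact Solutions

We remove the remaining errors with successive independent batches of monomials, as in the golfing scheme of D. Gross (2011).

**Proposition 3.** *Let $0<\rho<1$ and $\delta^2=2^{-13}\rho^3$. If a fixed set $S$ $\delta$-solves $f$ and $R$ is $\rho$-random, then $S\cup R$ solves $f$ with probability at least $1/2$.*

**Proof.** For $j\ge1$, let $R_j$ be independent $\rho_j$-random sets, where $\rho_j=2^{-j}\rho$. Their union is a random set with parameter at most $\rho$, so it suffices to use the union in place of $R$.

Let $p_1\in\operatorname{span}S$ be the polynomial in definition 8, and put $m_j=\frac12+2^{-j}$. Define
$$w_j=(m_j-fp_j)_+,\qquad p_{j+1}=p_j+\frac1{\rho_j}\sum_{\chi\in R_j}\widehat{fw_j}(\chi)\chi=p_j+fw_j+\xi_j .$$
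Given the earlier batches, $\xi_j(x)$ is a sum of independent centered variables. Expanding its fourth power gives
$$\mathbb E\,\xi_j(x)^4\le(3\rho_j^{-2}+\rho_j^{-3})\|w_j\|^4\le4\rho_j^{-3}\|w_j\|^4.$$
Since $fp_{j+1}\ge m_j-|\xi_j|$, we have $w_{j+1}\le(|\xi_j|-2^{-j-1})_+\le2^{j-1}\xi_j^2$. Therefore, given the earlier batches,
$$\mathbb E\|w_{j+1}\|^2\le32^j\rho^{-3}\|w_j\|^4.$$

Put $e_j=2^{-6j-7}\rho^3$, so that $\|w_1\|^2\le e_1$. If $\|w_j\|^2\le e_j$, Markov's inequality shows that $\|w_{j+1}\|^2>e_{j+1}$ has conditional probability at most $2^{-j-1}$. Hence, with probability at least $1/2$, we have $\|w_j\|^2\le e_j$ for all $j$. Once $e_j<1/(4N)$, this forces $w_j(x)<1/2$ at every point, and so $fp_j>0$. ∎

**Proof of Theorem 3.** Take $\rho=\varepsilon/2$ and the corresponding $\delta$ in proposition 3. Apply proposition 2 with $\sigma=\frac12+\frac\varepsilon2$. The union of independent $\sigma$-random and $\rho$-random sets solves $f$ with probability at least $c/2$, and it is a random set with parameter at most $\frac12+\varepsilon$. ∎

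## 8 Extension of the Main Theorem

The main theorem bounds the total number of monomials added to a common core. The same estimates bound the number added for each neuron, and they give a short list of sets that covers all $2^{2^n}$ dichotomies.

**Theorem 4.** *For every $0<\varepsilon<1/2$ there is $C$ with the following properties.*

*(i) For any dichotomies $f_1,\dots,f_k$, there is a set $S$ with $|S|\le(\frac12+\varepsilon)2^n$ and $d_{f_i}(S)\le C+\varepsilon^{-1}\ln k$ for every $i$.*

*(ii) For $n\ge C$, there is a list of at most $C2^n$ sets, each of size at most $(\frac12+\varepsilon)2^n$, such that every dichotomy is solved by a set in the list.*

**Proof.** Let $S$ be $(\frac12+\frac\varepsilon2)$-random. By Markov's inequality, $S$ meets the size bound with probability at least $\varepsilon/2$. By equation 5.2, the probability that some $d_{f_i}(S)\ge t$ is at most $k\,c(\varepsilon/4)^{-1}e^{-\varepsilon t}$. This is less than $\varepsilon/2$ for $t=C+\varepsilon^{-1}\ln k$ with $C$ large, which proves part i.

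For large $n$, the size bound fails with probability at most $c'=c(\varepsilon/2)/2$, by Hoeffding's inequality. So $S$ meets the size bound and solves a given $f$ with probability at least $c'$. Draw $\lceil N/c'\rceil$ independent sets and discard those that are too large. The expected number of dichotomies left unsolved is at most $2^Ne^{-N}<1$, which proves part ii. ∎

## 9 Conclusion

A layer of $k$ higher-order neurons with $k\to\infty$ and $k=o(2^n)$ needs $(\frac12+o(1))2^n$ monomials in the worst case, and this range of $k$ cannot be extended upward. The value $2^{n-1}$ that Oztop (2006) proposed for one neuron is thus asymptotically exact for such a layer. Almost all of the monomials can be chosen before the dichotomies are known. After a random $(\frac12+\varepsilon)$ fraction has been fixed, each neuron needs only a bounded expected number of its own.

The constants given by the proof deteriorate very quickly as $\varepsilon\to0$, and their true dependence on $\varepsilon$ is not determined here. The two ends of the range also remain open: the exact ratio for fixed $k$, and the exact ratio for $k=\alpha2^n$ with $0<\alpha<1$, where corollary 1 shows that it exceeds $1/2$.

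## References

Amano, K. (2010). New upper bounds on the average PTF density of Boolean functions. In *Algorithms and Computation (ISAAC 2010)*. Berlin: Springer.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers, 14*, 326–334.

Dinur, I., & Friedgut, E. (2009). Intersecting families are essentially contained in juntas. *Combinatorics, Probability and Computing, 18*, 107–122.

Dinur, I., Friedgut, E., & Regev, O. (2008). Independent sets in graph powers are almost contained in juntas. *Geometric and Functional Analysis, 18*, 77–97.

Donoho, D. L., & Tanner, J. (2009). *Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing*. arXiv:0906.2530.

Dudeja, R., Sen, S., & Lu, Y. M. (2022). *Spectral universality of regularized linear regression with nearly deterministic sensing matrices*. arXiv:2208.02753.

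Gross, D. (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Transactions on Information Theory, 57*, 1548–1566.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics, 97*, 1061–1083.

Marton, K. (1996). A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis, 6*, 556–571.

Mossel, E. (2010). Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis, 19*, 1713–1756.

Nualart, D. (2006). *The Malliavin calculus and related topics* (2nd ed.). Berlin: Springer.

O'Donnell, R., & Servedio, R. (2003). Extremal properties of polynomial threshold functions. In *Eighteenth Annual Conference on Computational Complexity* (pp. 3–12). IEEE.

Oztop, E. (2006). An upper bound on the minimum number of monomials required to separate dichotomies of $\{-1,1\}^n$. *Neural Computation, 18*, 3119–3138.

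Oztop, E. (2026). *Minimum-density sign representations of Boolean functions beyond the Fourier support*. arXiv:2612.33232.

Saks, M. E. (1993). Slicing the hypercube. In K. Walker (Ed.), *Surveys in combinatorics* (pp. 211–255). Cambridge: Cambridge University Press.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS, 81*, 73–205.

Weissler, F. B. (1980). Logarithmic Sobolev inequalities and hypercontractive estimates on the circle. *Journal of Functional Analysis, 37*, 218–234.
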